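# Noise as a Regularizer: A Short Proof of the Neighbor Recovery Rate of GOMP for Sparse Subspace Clustering

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wu, Huang, Li, Liu and Gau gave a lower bound on the probability that generalized orthogonal matching pursuit (GOMP) finds a prescribed number of true neighbors in each iteration of sparse subspace clustering. This paper gives a short proof of that bound under the same assumptions. The main observation is that the noise in the selected neighbors acts as a ridge penalty, so the residual keeps a component in the correct subspace whichever true neighbors were selected. The bound contains an unspecified constant $c$. In the original proof it depends on the whole model, including the data size and the ambient dimension. Ours depends only on the noise level, the total subspace dimension, the number of neighbors per iteration, and the fraction of the data in the target cluster. Two counterexamples show that the bound is false if $c$ is read as a universal constant. We also give explicit conditions under which $c=1/2$ suffices.**

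## I. INTRODUCTION

### *A. Motivation*

Subspace clustering seeks the partition

$$\mathcal Y=\{\mathbf y_1,\dots,\mathbf y_N\}=\mathcal Y_1\cup\cdots\cup\mathcal Y_L\subset\mathbb R^n \tag{1.1}$$

in which the points of $\mathcal Y_l$ lie near an unknown subspace $\mathcal S_l$ of dimension $d_l$. Sparse subspace clustering (SSC) [2] regresses each point on a few others, called its neighbors, and clusters the resulting graph. Neighbors can be found cheaply by orthogonal matching pursuit (OMP). Guarantees for this approach appear in [3, 4, 7] for noiseless data, in [8] for Gaussian noise, and in [9] for bounded noise.

Wu et al. [1] replaced OMP by GOMP [5], which selects $p$ neighbors at a time. Their main result [1, Theorem 3.1] bounds the probability that iteration $m$ yields at least $k_m$ true neighbors, for up to $\lceil d_L/p\rceil$ iterations. Its proof sorts four families of inner products, estimates five terms separately, and then controls the residual through a distribution formula on the sphere. We know of no other proof. The closest analysis, by Tschannen and Bölcskei [8], treats $p=1$ under a different separation condition.

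The main obstacle is that the selected neighbors depend on the data. Steps (5.25) and (5.37) of [1] treat the residual, or the span of the selected points, as independent of points that took part in the selection. The resulting estimate [1, (5.40)] is false, as Section IV-C shows. A short proof therefore needs a different reason for the residual to retain a component in the correct subspace. All references to [1] are to the arXiv version of April 2022.

### *B. Paper Contributions*

1. We prove the bound of [1, Theorem 3.1] under its original assumptions, for all $p$ and $k_m$ and the full range of iterations. The key step is a short calculation with the normal equations. It holds for all relevant neighbor sets at once, so the dependence on the data does no harm.
2. Under an explicit separation condition and a lower bound on the cluster size, we show that every selected neighbor is true with probability exceeding $1-5/N^2$.
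3. We show that the constant $c$ in the bound must depend on the model. With a universal $c$, the theorem of [1] is false.

Several ingredients are borrowed. Comparing a greedy run with one restricted to the correct indices is due to Tropp and Gilbert [10]; see also [11]. The rotational invariance of the restricted residual is used in [7, 8], and its splitting into two components in [8]. The union bound over supports is standard. That noisy coordinates imitate a ridge penalty is known in regression [12, 13]. What we add is the use of this effect, in Lemma 4.1, to control the greedy residual.

Section II recalls the algorithm and explains the idea. Section III states the results, Section IV proves them, and Section V concludes. The two lemmas are proved in the appendix.

## II. SSC-GOMP

### *A. Neighbor Selection*

We look for neighbors of $\mathbf y_N\in\mathcal Y_L$, and write

$$\mathcal S=\mathcal S_L,\qquad d=d_L,\qquad K=|\mathcal Y_L|,\qquad D=\dim(\mathcal S_1+\cdots+\mathcal S_L).$$

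An index $j<N$ is *true* if $\mathbf y_j\in\mathcal Y_L$ and *false* otherwise. The subscripts $\parallel$ and $\perp$ denote components in $\mathcal S$ and $\mathcal S^\perp$. Vector norms are Euclidean and logarithms are natural.

For an index set $\Lambda$, let $\mathbf Y_\Lambda$ have columns $\mathbf y_j$, $j\in\Lambda$, and define the residual

$$\mathbf r_\Lambda=(\mathbf I-\mathbf Y_\Lambda\mathbf Y_\Lambda^\dagger)\,\mathbf y_N. \tag{2.1}$$

GOMP starts from $\Lambda=\emptyset$. Each iteration adds the $p$ unselected indices $j<N$ with the largest *scores* $|\langle\mathbf y_j,\mathbf r_\Lambda\rangle|$, with ties going to the smaller index. As in the original proof, we study the first $M$ iterations of this recursion. The stopping rule of [1] is the subject of a separate theorem there and is not considered here.

### *B. Why Does Noise Help?*

Write $\mathbf y_j=\mathbf x_j+\mathbf e_j$ with unit-norm signals $\mathbf x_j$, and let $\Lambda$ consist of true indices. For motivation only, suppose that the noise vectors have norm $\sigma$ and are orthogonal to $\mathcal S$ and to one another. Then

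$$\|\mathbf y_N-\mathbf Y_\Lambda\mathbf w\|^2=\|\mathbf x_N-\mathbf X_\Lambda\mathbf w\|^2+\sigma^2\|\mathbf w\|^2+\sigma^2 .$$

Least squares on the data is thus ridge regression on the signals, and

$$\|\mathbf r_{\Lambda,\parallel}\|=\big\|\sigma^2(\mathbf X_\Lambda\mathbf X_\Lambda^T+\sigma^2\mathbf I)^{-1}\mathbf x_N\big\|\ge\frac{\sigma^2}{|\Lambda|+\sigma^2}.$$

This bound does not depend on how $\Lambda$ was chosen. Lemma 4.1 shows that approximate orthogonality is enough.

## III. THEORETICAL RESULTS

We use the semi-random model [6] with the assumptions of [1]. The data are $\mathbf y_i=\mathbf x_i+\mathbf e_i$, $1\le i\le N$.

***Assumption 1:*** The signals $\mathbf x_i$ are independent, and each is uniform on the unit sphere of its subspace. □

***Assumption 2:*** The noise vectors are i.i.d. $\mathcal N(\mathbf 0,(\sigma^2/n)\mathbf I)$ and independent of the signals. □

Throughout, $0<\sigma<2/3$. This range is implicit in [1], whose step (5.41) divides by $\sigma(1-3\sigma/2)$. Let the columns of $\mathbf U_l$ be an orthonormal basis of $\mathcal S_l$, and denote the largest affinity with $\mathcal S$ by

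$$\rho=\max_{l\ne L}\frac{\|\mathbf U_l^T\mathbf U_L\|_F}{\sqrt{\min\{d_l,d\}}}. \tag{3.1}$$

***Assumption 3:*** For some $0<\tau<1$,

$$\rho+\frac{9\sqrt3\,d\,(1+\sigma)}{(8-12\sigma)\sqrt{(n-d)\log N}}\le\frac{\tau}{4\log N}. \tag{3.2}$$

□

***Theorem 3.1 (Iteration-Wise Recovery Rate):*** Let $1\le M\le\lceil d/p\rceil$, let $0\le k_m\le p$ be integers for $1\le m\le M$, and put $q=d-p(M-1)$. Under Assumptions 1–3, the probability that GOMP selects at least $k_m$ true neighbors in iteration $m$, for every $m\le M$, exceeds

$$\begin{aligned}
&1-Ne^{-n/8}-v(q)\Big(\frac{\sigma}{\sqrt\pi}\Big)^{q}\\
&-\sum_{m:\,k_m>0}\left[\Big(\frac{2e(N-K)}{(p-k_m+1)N^{8\log N/d}}\Big)^{p-k_m+1}+\Big(\sqrt{\tfrac2\pi}\,\tau\Big)^{K-d-k_m}\Big(\frac{e(K-1)}{k_m-1}\Big)^{k_m-1}+\frac{4+2c}{N^2}\right].
\end{aligned}\tag{3.3}$$

Here $v(q)$ is the volume of the unit ball of $\mathbb R^q$, and a factor with exponent zero equals one. The constant $c>0$ depends only on $\sigma$, $p$, $D$ and the cluster fraction $K/N$.

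*[Proof]:* See Section IV-A. □

The expression (3.3) is exactly [1, (3.4)]. The statement in [1] leaves $c$ unspecified. Its Appendix C defines $c$ through a bound on the joint density of all $N$ data points, which depends on $N$, $n$, $\sigma$ and the subspaces. In Theorem 3.1, one constant serves for all $N$ and $n$ once $\sigma$, $p$, $D$ and $K/N$ are fixed.

The proof gives an explicit estimate. Let $\alpha(\theta)=\Pr\{|u_1|\ge\theta\}$ for $\mathbf u$ uniform on the unit sphere of $\mathbb R^d$. If $\log N\ge25d$ and $K\ge d+p$, then *all* $pM$ selected neighbors are true, except with probability at most

$$(d+3)N^{-1/5}+2dD\,N^{-\sigma^2/(90D)}+2^p(eK/d)^d\,e^{-\alpha(0.9)(K-d)/4}. \tag{3.4}$$

For fixed $\sigma$, $p$ and $D$, this tends to zero as $K$ grows, whereas (3.3) stays bounded away from one. The convergence can be slow, and $c$ correspondingly large. A different separation condition gives numerical constants.

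***Theorem 3.2 (Recovery Rate with a Universal Constant):*** Let $M\le\lceil d/p\rceil$ and $0<\tau<1$. Suppose that Assumptions 1 and 2 hold, and that

$$\rho+\frac{5d^{3/2}}{\sigma\sqrt{(n-d)\log N}}\le\frac{\tau}{4\log N},\qquad K\ge160\,(d+p+\log N). \tag{3.5}$$

Then all $pM$ selected neighbors are true with probability exceeding $1-5/N^2$. In particular, the bound (3.3) holds with $c=1/2$.

*[Proof]:* See Section IV-B. □

Condition (3.5) becomes more demanding as the noise decreases. The next theorem shows that weak noise can indeed cause failure.

***Theorem 3.3 (The Constant Cannot Be Universal):*** Let $L=2$, $\mathcal S_1\perp\mathcal S_2$, $\tau=1/2$, and $k_m=1$ for all $m$. Fix $d$ and $0<\mu\le1/(20d)$, and let $|\mathcal Y_1|=|\mathcal Y_2|=\lceil e^{\mu^2n}\rceil$. Consider either of the following cases:

(a) $1\le p<d$, $M=2$, $\sigma=\mu/10$ and $\mathcal S_1=\mathcal S_2^\perp$;

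(b) $p=1$, $M=4$, $\sigma=n^{-6}$ and $d_1=d_2=4$.

For large $n$, Assumption 3 holds, and (3.3) exceeds $0.99$ whenever $c=o(N^2)$. Yet, under Assumptions 1 and 2, the probability that each of the $M$ iterations selects a true neighbor tends to zero as $n\to\infty$.

*[Proof]:* See Section IV-C. □

In case (a), $\sigma$, $p$ and $K/N$ are fixed, so $c$ must depend on $D$. In case (b), $D$, $p$ and $K/N$ are fixed, so $c$ must depend on $\sigma$. Case (a) also has $n\sim\log N/(100\sigma^2)$, while for $\rho=0$ the separation condition in (3.5) reads $n-d\ge400d^3\log N/(\sigma\tau)^2$. The order $\sigma^{-2}\log N$ in Theorem 3.2 is therefore sharp for fixed $d>p$.

## IV. PROOFS

We use three textbook tail bounds. Let $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I_k)$, let $\mathbf u$ be uniform on the unit sphere of a $k$-dimensional subspace, and let $\mathbf b$ be fixed with $\|\mathbf b\|\le1$. For $x\ge0$ and either sign,

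$$\Pr\{|g_1|>x\}\le e^{-x^2/2},\qquad \Pr\{\pm(\|\mathbf g\|-\sqrt k)>x\}\le e^{-x^2/2},\qquad \Pr\{|\langle\mathbf u,\mathbf b\rangle|>x\}\le2e^{-kx^2/2}. \tag{4.1}$$

### *A. Proof of Theorem 3.1*

Call $\Lambda$ *admissible* if it consists of fewer than $d$ true indices. Both lemmas below hold for all admissible sets simultaneously.

***Lemma 4.1:*** Let $t=0.3/d$ and suppose that $t\sqrt n\ge\sqrt d$. Except with probability at most

$$\varepsilon_1=2K^2e^{-(t\sqrt n-\sqrt d)^2/2}+e^{-n/50},$$

every admissible $\Lambda$ satisfies $\mathbf r_{\Lambda,\parallel}\ne\mathbf 0$ and

$$\sigma\|\mathbf r_\Lambda\|\le4d\,\|\mathbf r_{\Lambda,\parallel}\|. \tag{4.2}$$

*[Proof]:* See Appendix A. □

***Lemma 4.2:*** Let $0<\theta<1$ and $K\ge d$. Except with probability at most

$$\varepsilon_2(\theta)=2^p(eK/d)^d\,e^{-\alpha(\theta)(K-d)/4},$$

every admissible $\Lambda$ leaves at least $p$ true indices $j\notin\Lambda$ with $|\langle\mathbf y_j,\mathbf r_\Lambda\rangle|\ge\theta\|\mathbf r_{\Lambda,\parallel}\|$.

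*[Proof]:* See Appendix B. □

*(i) The Restricted Run:* Let $K\ge d+p$. Run GOMP on the true indices only, and let $\mathbf r_0,\dots,\mathbf r_{M-1}$ be its residuals. Their index sets are admissible because $p(M-1)<d$.

These residuals are independent of the false points. Moreover, an orthogonal map that preserves $\mathcal S$, applied to all of $\mathcal Y_L$, changes neither the joint law of these points nor the indices selected. The directions of $\mathbf r_{m,\parallel}$ and $\mathbf r_{m,\perp}$, when nonzero, are therefore uniform in $\mathcal S$ and $\mathcal S^\perp$.

Suppose that the conclusion of Lemma 4.2 holds and that

$$|\langle\mathbf y_f,\mathbf r_m\rangle|<\theta\|\mathbf r_{m,\parallel}\|\qquad\text{for all false }f\text{ and }0\le m<M. \tag{4.3}$$

At each $\mathbf r_m$, at least $p$ unselected true indices then outscore every false index. By induction on $m$, the actual run coincides with the restricted run, so all its selections are true.

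*(ii) The False Scores:* Assumption 3 gives $\rho\le1/(4\log N)$ and $n-d\ge60d^2\log N$. Suppose that $\log N\ge25d$, and take $\theta=0.9$. For $\mathbf r=\mathbf r_m$ and a false index $f$,

$$\langle\mathbf y_f,\mathbf r\rangle=\langle\mathbf x_f,\mathbf r_\parallel\rangle+\langle\mathbf x_f,\mathbf r_\perp\rangle+\langle\mathbf e_f,\mathbf r\rangle. \tag{4.4}$$

We bound the three terms in absolute value, for all $f$ at once.

- By (3.1), the first is at most $\rho\sqrt d\,\|\mathbf r_\parallel\|\le0.01\|\mathbf r_\parallel\|$.
- All $\mathbf x_{f,\perp}$ lie in one fixed subspace of dimension at most $D$. Apply (4.1), with $x=\sigma/(50d\sqrt D)$, to the direction of $\mathbf r_\perp$ and each vector of an orthonormal basis of that subspace. By Cauchy–Schwarz, the second term is at most $\sigma\|\mathbf r\|/(50d)$, except with probability $2DN^{-\sigma^2/(90D)}$.
- Given $\mathbf r$, the third is Gaussian with variance $\sigma^2\|\mathbf r\|^2/n$. It is at most $\sigma\|\mathbf r\|/(5d)$, except with probability $Ne^{-n/(50d^2)}\le N^{-1/5}$.

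By (4.2), the sum is at most $(0.01+0.08+0.8)\|\mathbf r_\parallel\|$, which gives (4.3). Also,

$$t\sqrt n-\sqrt d\ge(0.3\sqrt{60}-0.2)\sqrt{\log N}\ge\sqrt{4.5\log N},$$

so $\varepsilon_1\le3N^{-1/5}$. Summing over the $M\le d$ residuals and adding $\varepsilon_1+\varepsilon_2(0.9)$ proves (3.4).

*(iii) The Constant:* We have $N\ge K$, $1\le q\le d\le D$ and $\alpha(0.9)>0$. Hence there is $K_0=K_0(\sigma,p,D)$ such that, for $K\ge K_0$, the estimate (3.4) applies and is smaller than $v(q)(\sigma/\sqrt\pi)^q$. This proves the theorem for $K\ge K_0$ with any $c>0$.

Take $c=(K_0N/K)^2$. If $K<K_0$, then (3.3) is negative unless all $k_m$ vanish, in which case the event is certain. □

### *B. Proof of Theorem 3.2*

We use step (i) above with $\theta=\tau/\sqrt d$, and write $\ell=\log N$.

*(i) The Two Lemmas:* Condition (3.5) gives $n\ge900d^3\ell$, so $\varepsilon_1\le3N^{-18}$. Next, $\alpha(\theta)\ge1/5$. Indeed, $\alpha(\theta)\ge1/2$ for $d\le2$, and for $d\ge3$ the density of $u_1$ is at most $\sqrt{d/(2\pi)}$, so that $\alpha(\theta)\ge1-\sqrt{2/\pi}$. Since $(eK/d)^d\le40^de^{K/40}$,

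$$\varepsilon_2(\theta)\le e^{p+4d-K/40}\le N^{-4}.$$

*(ii) The False Scores:* Fix $\mathbf r=\mathbf r_m$ and a false $\mathbf x_f\in\mathcal S_l$. Put $\gamma_j=(2j-1)!!\le\sqrt2\,(2j/e)^j$. A coordinate of a uniform unit vector in dimension $k$ has $2j$th moment at most $\gamma_jk^{-j}$. With $\mathbf u$ the direction of $\mathbf r_\parallel$ and $\mathbf b_i$ the columns of $\mathbf U_L$, this fact and Minkowski's inequality give

$$E\langle\mathbf x_f,\mathbf u\rangle^{2j}\le\frac{\gamma_j}{d^j}\,E\Big(\sum_i\langle\mathbf x_f,\mathbf b_i\rangle^2\Big)^j\le\frac{\gamma_j^2}{d^j}\Big(\frac{\|\mathbf U_l^T\mathbf U_L\|_F^2}{d_l}\Big)^j\le\gamma_j^2\Big(\frac{\rho^2}{d}\Big)^j .$$

Take $j=\lfloor2\ell\rfloor$. By Markov's inequality, the first term of (4.4) has absolute value at most $4\ell\rho\|\mathbf r_\parallel\|/\sqrt d$, except with probability $2e^{-2j}\le15N^{-4}$. By (4.1), except with probability $3N^{-4}$, the other two terms contribute at most

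$$(1+\sigma)\sqrt{\frac{8\ell}{n-d}}\,\|\mathbf r\|\le\frac{19d}{\sigma}\sqrt{\frac{\ell}{n-d}}\,\|\mathbf r_\parallel\|,$$

where we used (4.2). Multiplying the first condition in (3.5) by $4\ell/\sqrt d$ shows that the total is less than $\theta\|\mathbf r_\parallel\|$.

There are $(N-K)M\le(N-K)K\le N^2/4$ pairs $(f,m)$. The failure probability is therefore at most $4.5N^{-2}+\varepsilon_1+\varepsilon_2(\theta)<5N^{-2}$. □

### *C. Proof of Theorem 3.3*

Here $\rho=0$ and $(\log N)/n\to\mu^2$. The left side of (3.2), multiplied by $4\log N$, has a limit of at most $8d\mu\le0.4$, so Assumption 3 holds for large $n$. In (3.3),

$$v(q)(\sigma/\sqrt\pi)^q=\sigma^q/\Gamma(1+q/2)\le2\sigma\le0.005,$$

and all other subtracted terms tend to zero.

It remains to show that GOMP fails. We write w.h.p. for "with probability tending to one", and $o(1)$ for convergence to zero in probability. By (4.1), w.h.p. $\|\mathbf e_i\|\le2\sigma$ for all $i$.

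*(i) Case (a), the First Iteration:* Condition on $\mathbf x_N$ and $\mathbf e_N$, with $\|\mathbf e_N\|\le2\sigma$. Put $\mathbf u=\mathbf y_N/\|\mathbf y_N\|$ and write $\mathbf u_\parallel=a\mathbf v$, where $\|\mathbf v\|=1$ and $a\ge1/2$. For true $j$,

$$\langle\mathbf y_j,\mathbf u\rangle=a\langle\mathbf x_j,\mathbf v\rangle+\sigma g_j/\sqrt n,$$

where the $g_j$ are independent standard Gaussians, independent of the signals. Let $\Lambda$ consist of the $p$ true indices with the largest scores.

W.h.p. $\max_j|g_j|\le\sqrt{2\log K}$. Fix $0<\epsilon<1/2$. Each true $j$ satisfies both $\langle\mathbf x_j,\mathbf v\rangle\ge1-\epsilon$ and $g_j\ge(1-\epsilon)\sqrt{2\log K}$ with probability $K^{-(1-\epsilon)^2+o(1)}$, so w.h.p. at least $p$ of them do. With $b=\sigma\sqrt{2(\log K)/n}\le a$, it follows that

$$a|\langle\mathbf x_j,\mathbf v\rangle|+b\ge|\langle\mathbf y_j,\mathbf u\rangle|\ge(1-\epsilon)(a+b),\qquad j\in\Lambda .$$

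Thus $|\langle\mathbf x_j,\mathbf v\rangle|\ge1-2\epsilon$. As $\epsilon$ is arbitrary, $\mathbf x_j=\pm\mathbf v+o(1)$ for $j\in\Lambda$. False indices have $|\langle\mathbf y_f,\mathbf u\rangle|\le5\sigma$, so w.h.p. the first iteration selects $\Lambda$.

*(ii) Case (a), the Residual:* Write $\mathbf r=\mathbf r_\Lambda=\mathbf y_N-\mathbf Y_\Lambda\mathbf w$, which is almost surely nonzero. Let $\mathbf P$ and $\mathbf Q$ be the orthogonal projections onto $\mathcal S\cap\mathbf v^\perp$ and $(\mathcal S+\mathbb R\mathbf u)^\perp$. Both annihilate $\mathbf y_N$.

The set $\Lambda$ is independent of the noise components orthogonal to $\mathbf u$. Hence $\mathbf P\mathbf y_j=o(1)$ for $j\in\Lambda$, and the Gram matrix of the $p$ vectors $\mathbf Q\mathbf y_j=\mathbf Q\mathbf e_j$ is $\sigma^2\mathbf I+o(1)$. Consequently

$$\|\mathbf P\mathbf r\|=o(1)\|\mathbf w\|,\qquad\|\mathbf r\|\ge\|\mathbf Q\mathbf r\|=(\sigma+o(1))\|\mathbf w\|,$$

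and so $\|\mathbf P\mathbf r\|=o(1)\|\mathbf r\|$. For $j\in\Lambda$, the relation $\langle\mathbf y_j,\mathbf r\rangle=0$ gives $|\langle\mathbf x_j,\mathbf r\rangle|\le2\sigma\|\mathbf r\|$, and hence $|\langle\mathbf v,\mathbf r\rangle|\le(2\sigma+o(1))\|\mathbf r\|$. Therefore, w.h.p.,

$$\|\mathbf r_\parallel\|\le3\sigma\|\mathbf r\|, \tag{4.5}$$

and every true score in the second iteration is at most $5\sigma\|\mathbf r\|$.

*(iii) Case (a), the Second Iteration:* The false signals are independent of $\mathbf r$ and uniform on the unit sphere of $\mathcal S^\perp$. A coordinate on that sphere has density proportional to $(1-z^2)^{(n-d-3)/2}$. So each false signal satisfies $\langle\mathbf x_f,\mathbf r\rangle\ge\mu\|\mathbf r_\perp\|$ with probability $(1-\mu^2)^{n/2+o(n)}$. Since $-\frac12\log(1-\mu^2)<\mu^2$, w.h.p. at least $p$ of them do. By (4.5), their scores are at least $(0.9\mu-2\sigma)\|\mathbf r\|=7\sigma\|\mathbf r\|$. The second iteration then selects no true neighbor.

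Note also that $\|\mathbf r\|^2=\langle\mathbf y_N,\mathbf r\rangle\le5\sigma\|\mathbf r\|$, so $\|\mathbf r_\parallel\|\le15\sigma^2$ w.h.p. This contradicts [1, (5.40)], which asserts a lower bound of about $\sigma\sqrt{2/d}$.

*(iv) Case (b):* Let $\mathbf r_0,\dots,\mathbf r_3$ be the residuals of the restricted run, and fix one false index $f$. The following hold w.h.p.

- Every unit vector of $\mathcal S$ is within $\sigma$ of a true signal. Indeed, a $\sigma/2$-net has $O(\sigma^{-3})$ points, each cap of radius $\sigma/2$ has measure of order $\sigma^3$, and $K$ is exponential in $n$.
- $\|\mathbf r_m\|\ge\sigma/2$ for $m\le3$. For a fixed admissible $\Lambda$, the norm $\|\mathbf r_\Lambda\|$ is at least the distance from $\mathbf e_N$ to $\mathcal S+\operatorname{span}\{\mathbf e_j:j\in\Lambda\}$, a space of dimension at most $7$. By (4.1) and a union bound, the failure probability is at most $K^3e^{-n/10}$ for large $n$.
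- $|\langle\mathbf x_f,\mathbf r_m\rangle|\ge\|\mathbf r_{m,\perp}\|/n$ for $m\le3$. The direction of $\mathbf r_{m,\perp}$ is uniform and independent of $\mathbf x_f$, so the failure probability is $O(n^{-1/2})$.

Suppose that these hold, that all $\|\mathbf e_i\|\le2\sigma$, and that the first four selections are true. The actual run is then the restricted run. Write $\mathbf r_{m,\parallel}=R_m\mathbf v_m$ with $R_m=\|\mathbf r_{m,\parallel}\|$, and put $\eta=\sqrt{n\sigma}=n^{-5/2}$.

The index $j$ selected at $\mathbf r_m$ scores at least as much as $f$, so

$$R_m+2\sigma\|\mathbf r_m\|\ge(\|\mathbf r_m\|-R_m)/n-2\sigma\|\mathbf r_m\|.$$

For large $n$ this gives

$$R_m\ge\|\mathbf r_m\|/(2n)\ge n^{-7}/4,\qquad m\le3. \tag{4.6}$$

Noise thus changes each score by at most $4\eta^2R_m$. Comparing $j$ with a true signal within $\sigma$ of $\mathbf v_m$ gives $\mathbf x_j=\pm\mathbf v_m+O(\eta)$. Each previously selected index $i$ has score zero, so $|\langle\mathbf x_i,\mathbf v_m\rangle|\le4\eta^2$. The Gram matrix of the selected points is therefore $\mathbf I+O(\eta)$. Since $\mathbf r_m$ is orthogonal to the previously selected points,

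$$\mathbf r_m-\mathbf r_{m+1}=\langle\mathbf y_j,\mathbf r_m\rangle\,(\mathbf y_j+O(\eta))=R_m(\mathbf v_m+O(\eta)).$$

Hence $R_{m+1}=O(\eta)R_m$, and $R_3=O(n^{-15/2})$. This contradicts (4.6) for large $n$. □

## V. CONCLUSION

The recovery rate of [1] follows from one inequality: the residual keeps at least a fraction $\sigma/(4d)$ of its length in the correct subspace, whichever admissible set is selected. True scores then exceed a threshold by a counting argument, and false scores stay below it by rotational invariance. The constant in the bound necessarily depends on the noise level and the total subspace dimension. We have not determined whether its dependence on $p$ and $K/N$ can be removed, or what the best power of $d$ in (3.5) is.

## APPENDIX

### *A. Proof of Lemma 4.1*

For the points of $\mathcal Y_L$, put $\mathbf z_i=\mathbf y_{i,\perp}=\mathbf e_{i,\perp}$. Consider the event that $\|\mathbf e_N\|\le1.2\sigma$ and that, for all distinct $i,j$ in this cluster,

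$$\|\mathbf e_{i,\parallel}\|\le t,\qquad\|\mathbf z_i\|\ge(1-t)\sigma,\qquad|\langle\mathbf z_i,\mathbf z_j\rangle|\le\sigma t\|\mathbf z_i\|. \tag{A.1}$$

By (4.1), the condition on $\mathbf e_N$ fails with probability at most $e^{-n/50}$. Each of the at most $2K^2$ conditions in (A.1) fails with probability at most $e^{-(t\sqrt n-\sqrt d)^2/2}$; for the second use $\sqrt{n-d}\ge\sqrt n-\sqrt d$, and for the third condition on $\mathbf z_i$. The event thus fails with probability at most $\varepsilon_1$. The rest of the proof is deterministic.

Let $\Lambda$ be admissible, and write

$$\mathbf r=\mathbf r_\Lambda=\mathbf y_N-\sum_{j\in\Lambda}w_j\mathbf y_j,\qquad s=|\Lambda|\le d-1,\qquad R=\|\mathbf r_\parallel\|,\qquad A=1+\sum_{j\in\Lambda}|w_j| .$$

First, a small $R$ requires large weights. The triangle inequality in $\mathcal S$ gives $1-t\le R+(1+t)(A-1)$, that is,

$$(1+t)A\ge2-R. \tag{A.2}$$

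Second, a small $R$ forces small weights. For $i\in\Lambda$, the normal equation $\langle\mathbf y_{i,\parallel},\mathbf r_\parallel\rangle+\langle\mathbf z_i,\mathbf r_\perp\rangle=0$ and (A.1) give

$$|w_i|\,\|\mathbf z_i\|^2\le(1+t)R+\sigma t\|\mathbf z_i\|\,(A-|w_i|).$$

Dividing by $\sigma\|\mathbf z_i\|$ and using $\|\mathbf z_i\|\ge(1-t)\sigma$ yields

$$|w_i|\le tA+\frac{1+t}{1-t}\cdot\frac R{\sigma^2}.$$

Sum over $i\in\Lambda$. Since $s(1+t)/(1-t)\le s+0.6$,

$$(1-st)A\le1+(s+0.6)R/\sigma^2. \tag{A.3}$$

Because $(s+1)t\le0.3$, we have $1-st\ge0.7(1+t)$. Combining (A.2) and (A.3) therefore gives $0.7(2-R)\le1+(s+0.6)R/\sigma^2$. As $\sigma<2/3$,

$$0.4\,\sigma^2\le(s+0.6+0.7\sigma^2)R\le dR. \tag{A.4}$$

In particular, $R>0$. Finally, $\|\mathbf r\|^2=\langle\mathbf y_N,\mathbf r\rangle\le R+1.2\sigma\|\mathbf r\|$. If $\|\mathbf r\|\ge\sigma$, multiplying by $\sigma/\|\mathbf r\|$ gives $\sigma\|\mathbf r\|\le R+1.2\sigma^2$. This inequality is immediate if $\|\mathbf r\|<\sigma$. By (A.4), $\sigma\|\mathbf r\|\le(1+3d)R\le4dR$. □

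### *B. Proof of Lemma 4.2*

Fix an admissible $\Lambda$, and condition on $\mathbf y_N$ and $\mathbf Y_\Lambda$. At least $K-d$ true indices lie outside $\Lambda$. Each satisfies $|\langle\mathbf x_j,\mathbf r_\Lambda\rangle|\ge\theta\|\mathbf r_{\Lambda,\parallel}\|$ with probability at least $\alpha(\theta)$. By symmetry, adding $\langle\mathbf e_j,\mathbf r_\Lambda\rangle$ does not decrease this absolute value with probability at least $1/2$.

The indices therefore reach the threshold independently, each with probability at least $\alpha(\theta)/2$. Their number $X$ satisfies

$$\Pr\{X<p\}\le2^pE\,2^{-X}\le2^p\big(1-\alpha(\theta)/4\big)^{K-d}\le2^pe^{-\alpha(\theta)(K-d)/4}.$$

A union bound over the at most $(eK/d)^d$ admissible sets completes the proof. □
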